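# Approximating the Best Policy with Restricted Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent stochastic jobs are to be scheduled on $m$ identical machines so as to minimize the expected makespan. A $\delta$-delay policy needs time $\delta$ to move a waiting job, and a $\delta$-shift policy may move jobs only at multiples of $\delta$. When $\delta$ has the order of the unrestricted optimum $\mathrm{OPT}$, these restrictions are known to cost a factor $\Theta(\log\log m)$ in the worst case. We ask how close one can get to the best *restricted* policy of a given instance. If the distributions are known, we give a constant-factor approximation for every $\delta>0$. It comes with a formula, exact up to constant factors, for the value of the best restricted policy. If only the expected processing times are known and $\delta=\Theta(\mathrm{OPT})$, the best factor achievable by randomized policies is $\Theta(\log\log\log m)$.

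## 1 Introduction

A schedule for tasks of uncertain duration can be improved while it runs, but changes of plan take time to carry out. A planner usually cannot choose this reaction time. The relevant benchmark is then the best policy that respects it.

We study this benchmark for $P\,||\,\mathbb E[C_{\max}]$. There are $m$ identical machines and a set $\mathcal J$ of $n$ jobs, to be run without preemption. The processing times $P_j\ge0$ are independent, with means $0<p_j<\infty$. Policies are non-anticipatory [12] and may be randomized. We use the same symbol for a policy and its expected makespan. We write $\mathrm{OPT}$ for the optimum over all policies and $\mathrm{OPT}_\infty$ for the optimum over fixed assignments. Sagnol and Schmidt genannt Waldschmidt [13] introduced two intermediate classes.

**Definition 1.1** ([13]). Consider a policy that initially places every job in the queue of a machine and may later reassign jobs that have not started. It is a *$\delta$-delay policy* if a job reassigned at time $t$ never starts before $t+\delta$. It is a *$\delta$-shift policy* if it reassigns only at integer multiples of $\delta$.

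We use three conventions that are implicit in [13]. Machines may be left idle, a reassignment may rebuild the queues, and reassignments at time $t$ precede the starts at time $t$.

Let $\mathrm{OPT}_\delta$ be the optimum over $\delta$-delay policies. Our question is the following.

> How well can $\mathrm{OPT}_\delta$ be approximated, and what must one know about the jobs to do so?

**Related Work.** The two ends of the range of $\delta$ are classical. List scheduling is a $2$-approximation of $\mathrm{OPT}$ [5]. Kleinberg, Rabani and Tardos [10] compute in polynomial time a fixed assignment with expected makespan $O(\mathrm{OPT}_\infty)$, using the effective sizes of Hui [8]. Gupta, Kumar, Nagarajan and Shen [6] extend this to unrelated machines by using effective sizes with several parameters.

Between the two ends, the known guarantees are relative to $\mathrm{OPT}$. Fixed assignments lose a factor $\Theta(\log m/\log\log m)$ [4, 6]. The closest work is [13]. Its policy $\mathrm{LEPT}_{\delta,\alpha}$ uses only the means and has value $O(\log\log m)\cdot\mathrm{OPT}$ for $\delta=O(\mathrm{OPT})$. That paper also gives instances with $\delta=\Theta(\mathrm{OPT})$ on which no restricted policy does better. This does not say whether the policy is close to $\mathrm{OPT}_\delta$ on other instances. To our knowledge, these two factors were also the best known relative to $\mathrm{OPT}_\delta$.

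Alemán Espinosa, Garg, Ibrahimpur, Olver and Swamy [2] approximate the optimum of a different intermediate model, in which each job reserves a few machines and is assigned after all sizes are revealed. Allocation in rounds is well studied for balls and bins [1, 11].

**Our Contribution.** We give every job a sequence of *iterated effective sizes*, defined by a one-dimensional recursion. Their sums determine an integer $K^*$ (Definition 2.1), which measures how many rounds of reassignment the instance needs.

Throughout, $m$ exceeds a sufficiently large absolute constant. For bounded $m$, using a single machine is already a constant-factor approximation.

**Theorem 1.2.** *For every instance and every $\delta>0$,*
$$\mathrm{OPT}_\delta=\Theta\big(\mathrm{OPT}+K^*\cdot\min\{\delta,\mathrm{OPT}_\infty\}\big),$$
*and the $\delta$-delay policy $\mathrm{IES}$ of Definition 2.6 has value $O(\mathrm{OPT}_\delta)$. All constants are absolute.*

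For explicitly given finite distributions, $K^*$ and each decision of $\mathrm{IES}$ take polynomially many operations, counting $\exp$ and $\ln$ as operations.

Call a policy *mean-based* if its input consists only of $m$, $\delta$ and the means $p_j$. It may still observe the execution. The policy of [13] is mean-based.

**Theorem 1.3.**

*(a) There is a randomized mean-based $\delta$-delay policy with value $O(\log\log\log m)\cdot(\mathrm{OPT}_\delta+\delta)$. For $\delta=O(\mathrm{OPT})$, it is an $O(\log\log\log m)$-approximation of $\mathrm{OPT}_\delta$.*

*(b) Every mean-based $\delta$-delay policy, randomized or not, has value $\Omega(\log\log\log m)\cdot\mathrm{OPT}_\delta$ on some instance with $\delta\le\mathrm{OPT}\le2\delta$.*

Both theorems also hold for $\delta$-shift policies. Our policies belong to both classes, and our lower bounds hold for a class containing both.

The recursion puts a price on machine time and solves a separate problem for each job, in the spirit of Whittle's relaxation [14]. The main work is to show that this separation loses only a constant factor, even over an unbounded number of rounds.

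**Organization.** Sections 2 and 3 prove the upper and lower bounds of Theorem 1.2. Section 4 proves Theorem 1.3. The appendices contain the deferred proofs.

## 2 Upper Bound

From now on we scale time so that $\delta=1$. For numbers $a_j$ and a job set $S$, write $a(S)=\sum_{j\in S}a_j$. A job is *waiting* if it has not started. Given the history of any policy, the processing times of the waiting jobs are independent and have their original distributions. We also use the standard bounds $\frac1m p(\mathcal J)\le\mathrm{OPT}$ and $\mathbb E[\max_jP_j]\le\mathrm{OPT}$.

The *size* of job $j$ is $X_j=\min\{P_j,1\}$, and $\mu_j=\mathbb E[X_j]$. Its *effective size* with parameter $\theta>0$ (see [8, 9]) is
$$\beta_j(\theta)=\tfrac1\theta\ln\mathbb E\big[e^{\theta X_j}\big].$$

**Definition 2.1** (Iterated effective sizes). Let
$$T_j(v)=\min\Big\{v,\ \min_{\theta\in\{1,\dots,\lfloor\ln m\rfloor\}}\big(\beta_j(\theta)+e^{-\theta/2}v\big)\Big\}.$$
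Put $v_{j,0}=\min\{1,m\mu_j\}$ and $v_{j,k+1}=T_j(v_{j,k})$. Finally, let
$$V_k=\frac1m\sum_{j\in\mathcal J}v_{j,k},\qquad K^*=\min\{k\ge1: V_k\le k\}.$$

The sequence $V_k$ is non-increasing and at most $n/m$, so $K^*\le n$.

In each step of the recursion, a job either passes or buys $\beta_j(\theta)$ units of machine capacity. If it buys, it is left waiting with probability at most $e^{-\theta/2}$. Thus $v_{j,k}$ bounds its expected payment when $k$ steps remain.

Let $\mathrm{FIX}$ be a fixed assignment of value $O(\mathrm{OPT}_\infty)$, such as the one computed in [10]. We construct policies $\mathrm{IES}_K$ with the following guarantee.

**Theorem 2.2.** *For every integer $K\ge1$,*
$$\mathrm{IES}_K\le2\,\mathrm{OPT}+8\,(2+K+V_K)\min\{1,\mathrm{FIX}\}.$$
*In particular, $\mathrm{IES}:=\mathrm{IES}_{K^*}$ has value at most $2\,\mathrm{OPT}+32K^*\min\{1,\mathrm{FIX}\}$.*

We first record some elementary facts, which are proved in Appendix A. They involve the function
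$$g_j(\theta)=\mathbb E\int_0^{X_j}e^{\theta x}\,dx .$$
Note that $g_j(0)=\mu_j$ and $\mathbb E[e^{\theta X_j}]=1+\theta g_j(\theta)$. When only one job is considered, we drop the index $j$.

**Lemma 2.3.**

*(a) The function $\beta$ is non-decreasing, $g$ is log-convex, and $\mu\le\beta(\theta)\le g(\theta)\le\mu e^\theta$. If $\mu e^\theta\le1$, then $g(\theta)\le2\beta(\theta)$.*

*(b) For integers $r\ge1$ and $1\le\theta\le\ln m$, the $r$-fold iterate satisfies $T^r(v)\le3\beta(\theta)+e^{-r\theta/2}v$.*

*(c) For every real $\theta>0$, we have $T(v)\ge\min\{\beta(\theta),e^{-\theta/2}v\}$.*

*(d) We have $v_k\ge\mu$ for all $k$, and $v_k\le6\sqrt m\,\mu$ for $k\ge2$.*

Our policies are built from *phases*. A phase is a collection of disjoint ordered lists of waiting jobs, called *bundles*. It is executed in consecutive *rounds* of length $2$, which begin at integer times.

At the beginning $t$ of a round, each idle machine receives an unused bundle of the phase, as long as one is left. The machine processes its bundle in order from time $t+1$, but starts no job of it at time $t+2$ or later. The phase ends with the round in which its last bundle is used, and the next phase begins at once.

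This respects both restrictions of Definition 1.1. A job of a bundle is started exactly when its predecessors in the bundle have total size less than $1$.

The *effort* of a phase with $N$ bundles is $1+N/m$. The next lemma accounts for machines blocked by long jobs.

**Lemma 2.4.** *Suppose that from an integer time $t_0$ on, a policy starts all waiting jobs using phases of total effort $\Phi$. Then, in every realization,*
$$C_{\max}\le t_0+2+4\Phi+\tfrac1mP(\mathcal J)+\max_jP_j .$$

*Proof.* Suppose there are $F$ phases, $N$ bundles and $R$ rounds. In a round that is not the last of its phase, every machine either receives a bundle or is busy when the round begins.

At most $N+m$ jobs are ever in process at the beginning of a round: one per bundle, and those running at time $t_0$. Such a job $j$ is in process at the beginning of at most $1+P_j/2$ rounds. Hence
$$m(R-F)\le2N+m+P(\mathcal J)/2 .$$
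All jobs start by time $t_0+2R$, and $\Phi=F+N/m$. ∎

Both of our policies end with a procedure $\mathrm{CLEAN}(q)$, where $q_j\ge\mu_j$ are given numbers. It runs one phase in which each waiting job with $q_j\ge1/m$ forms its own bundle. It then repeats phases with a single bundle, containing all waiting jobs, until no job is waiting.

**Lemma 2.5.** *Started with waiting set $W$, the procedure $\mathrm{CLEAN}(q)$ has expected effort at most $3+\frac2m\sum_{j\in W}\min\{1,mq_j\}$.*

*Proof.* Let $W'=\{j\in W:q_j<1/m\}$. The first phase has effort $1+|W\setminus W'|/m$. Every later phase has effort at most $2$, and each of them except the last starts jobs of total size at least $1$. So there are at most $1+X(W')$ later phases, and $\mathbb E[X(W')]\le q(W')$. ∎

**Definition 2.6** (Policy $\mathrm{IES}_K$).

1. During $[0,1)$, follow $\mathrm{FIX}$.
2. From time $1$ on, run one phase for each $k=K,K-1,\dots,1$. A waiting job takes part in phase $k$ if $v_{j,k}<v_{j,k-1}$. It then chooses a parameter $\theta$ attaining $v_{j,k}=\beta_j(\theta)+e^{-\theta/2}v_{j,k-1}$. Jobs with the same $\theta$ are put into bundles one by one, and a bundle is closed as soon as its sum of $\beta_j(\theta)$ exceeds $1/2$.
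3. Run $\mathrm{CLEAN}(\mu)$.

*Proof of Theorem 2.2.* Let $W_k$ be the waiting set before phase $k$, and $W_0$ the waiting set before Step 3. Let $b_k$ be the sum of the chosen effective sizes in phase $k$. This phase has at most $2b_k+\ln m$ bundles, so its effort is at most $2+2b_k/m$.

The predecessors of a job in a bundle with parameter $\theta$ have total effective size at most $1/2$. By Markov's inequality for the exponential moment, the job is left waiting with probability at most $e^{-\theta}e^{\theta/2}=e^{-\theta/2}$. Therefore
$$b_k+\mathbb E\Big[\sum_{j\in W_{k-1}}v_{j,k-1}\ \Big|\ W_k\Big]\le\sum_{j\in W_k}v_{j,k}.$$
Sum over $k$ and apply Lemma 2.5. For every history of Step 1, the total effort $\Phi$ has conditional expectation at most $2K+3+2V_K$.

Let $C$ be the makespan that $\mathrm{FIX}$ would have, and let $A$ be the event that some job is waiting after Step 1. On $A$ we have $C\ge1$, so $\mathbb P(A)\le\min\{1,\mathrm{FIX}\}$. Outside $A$, all jobs start by time $\min\{1,C\}$. Together with Lemma 2.4, this gives
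$$C_{\max}\le\min\{1,C\}+\mathbf 1_A\,(2+4\Phi)+\tfrac1mP(\mathcal J)+\max_jP_j .$$
Taking expectations proves the theorem. ∎

## 3 Lower Bound

We prove the lower bound for a wider class of policies.

**Definition 3.1.** A policy is *committed* if, at each integer time $s$ and before starting any job at that time, it names a machine for every waiting job. During $[s,s+1)$ it may start a job only on the named machine.

Every $1$-delay policy and every $1$-shift policy is committed. A committed policy may also change the order on one machine in response to events on the others.

**Theorem 3.2.** *Every committed policy $\Pi$ satisfies $K^*=O(\Pi+1)$ and*
$$\Pi=\Omega\big(\mathrm{OPT}+K^*\min\{1,\mathrm{OPT}_\infty\}\big).$$

Theorems 2.2 and 3.2 together prove Theorem 1.2. The proof of Theorem 3.2 rests on two lemmas. The first, proved in Appendix B, covers policies that usually finish before any reassignment takes effect.

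**Lemma 3.3.** *Every committed policy $\Pi$ satisfies $\min\{1,\mathrm{OPT}_\infty\}\le7\,\Pi$.*

**Lemma 3.4.** *Let $c=1300$. For every integer $t\ge1$, the probability that a committed policy starts all jobs before time $t$ is at most $\exp(ct-V_{2+33t})$.*

*Proof of Theorem 3.2.* Clearly $\Pi\ge\mathrm{OPT}$. If $K^*<2c$, the theorem follows from Lemma 3.3.

Otherwise let $t=\lfloor(K^*-2)/c\rfloor\ge1$. Then $2+33t\le K^*-1$, and the minimality of $K^*$ gives
$$V_{2+33t}\ge V_{K^*-1}>K^*-1\ge ct+1 .$$
By Lemma 3.4, some job starts at time $t$ or later with probability at least $1-1/e$. Hence $\Pi\ge t/2=\Omega(K^*)$. ∎

To prove Lemma 3.4, we begin with one machine and one unit of time. A *probing* of a job set $Q$ picks jobs of $Q$ one at a time, adaptively, and learns $X_j$ right after picking $j$. It may stop at any point. It must stop once the picked jobs have total size at least $1$.

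Let $S$ be the set of picked jobs, and let $\pi_j=\mathbb P(j\notin S)$. We always have $X(S)<2$.

**Lemma 3.5.** *Every probing of $Q$ satisfies the following.*

*(a) $\sum_{j\in Q}(1-\pi_j)\mu_j\le2$ and $\mathbb E[e^{\mu(S)/2}]\le e^2$.*

*(b) For every $\theta\ge1$, the set $A=\{j\in Q:\pi_j\le e^{-4\theta}\}$ satisfies $\sum_{j\in A}\beta_j(\theta)\le6$.*

The first inequality is the stochastic knapsack bound of Dean, Goemans and Vondrák [3]. Part (b) is an adaptive counterpart of the converse bound for effective sizes in [10].

*Proof.* (a) Along the probing, $X(S)-\mu(S)$ is a martingale. Moreover, $\exp(\mu(S)/2-X(S))$ is a supermartingale, because $\mathbb E[e^{-X_j}]\le1-\mu_j/2\le e^{-\mu_j/2}$. Both claims follow from $X(S)<2$.

(b) Put $b_j=\beta_j(\theta)$. The process $\exp(\theta X(S\cap A)-\theta b(S\cap A))$ is a martingale with mean $1$. Since $X(S)<2$,
$$e^{-2\theta}\le\mathbb E\big[e^{-\theta b(S\cap A)}\big]\le\mathbb P\big(b(S\cap A)\le3\big)+e^{-3\theta}.$$
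Suppose that $b(A)>6$. Then $b(S\cap A)\le3$ implies $b(A\setminus S)\ge b(A)/2$. As $\mathbb E[b(A\setminus S)]\le e^{-4\theta}b(A)$, this has probability at most $2e^{-4\theta}$. We obtain $1\le2e^{-2\theta}+e^{-\theta}$, which is false for $\theta\ge1$. ∎

Part (b) gives a separate budget for each scale of $\theta$. Adding these budgets would lose a factor $\log\log m$. The next lemma avoids the loss: a constant number of steps of the recursion matches the waiting probability $\pi$ while paying only an $O(1/\sqrt\theta)$ fraction of $\beta(\theta)$, plus $O(\mu)$.

**Lemma 3.6.** *For every job, every $0\le v\le v_0$ and every $\pi\in[0,1]$,*
$$T^{33}(v)\le\pi v+9(1-\pi)\mu+5\sum_{\substack{\theta\in\{1,4,16,\dots\}\\ \pi\le e^{-4\theta}}}\frac{\beta(\theta)}{\sqrt\theta}.$$

*Proof.* First let $\pi>e^{-4}$. Lemma 2.3(a) and (b) with $\theta=1$ give
$$T^{33}(v)\le\min\{v,\ 3e\mu+e^{-4}v\}.$$
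Take the convex combination with weight $(1-\pi)/(1-e^{-4})$ on the second term. It is at most $\pi v+9(1-\pi)\mu$.

Now let $\pi\le e^{-4}$. Then $9(1-\pi)\ge e$, so we may assume $v>e\mu$. Let $\theta$ be the largest element of $\{1,4,16,\dots\}$ such that $\pi\le e^{-4\theta}$ and $\mu e^\theta\le v$. Since $v\le\min\{1,m\mu\}$, we have $\theta\le\ln m$ and $\mu e^\theta\le1$.

By maximality, $\pi>e^{-16\theta}$ or $v<\mu e^{4\theta}$. In both cases $e^{-16\theta}v\le\pi v+\mu$. Lemma 2.3(b) therefore gives
$$T^{32}(v)\le3\beta(\theta)+\pi v+\mu .$$
For the remaining step we use the integer parameter $\eta=\sqrt\theta$. By the convexity of $g$ and Lemma 2.3(a),
$$\beta(\eta)\le g(\eta)\le g(0)+\frac\eta\theta\,g(\theta)\le\mu+\frac{2\beta(\theta)}{\eta}.$$
Since $e^{-\eta/2}\le1/\eta$, we conclude that
$$T^{33}(v)\le\beta(\eta)+e^{-\eta/2}\,T^{32}(v)\le\pi v+2\mu+\frac{5\beta(\theta)}{\sqrt\theta}.\qquad∎$$

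**Lemma 3.7.** *For every $k\ge2$, every probing of $Q$ satisfies*
$$\mathbb E\Big[\exp\Big(-\frac1m\sum_{j\in Q\setminus S}v_{j,k}\Big)\Big]\le\exp\Big(\frac cm-\frac1m\sum_{j\in Q}v_{j,k+33}\Big).$$

*Proof.* Apply Lemma 3.6 to each job with $v=v_{j,k}$ and $\pi=\pi_j$. Summing and using Lemma 3.5, we get
$$\sum_{j\in Q}v_{j,k+33}\le\sum_{j\in Q}\pi_jv_{j,k}+18+30\sum_{r\ge0}2^{-r}=\sum_{j\in Q}\pi_jv_{j,k}+78.\tag{1}$$

Let $Z=\frac1m\sum_{j\in S}v_{j,k}$. By Lemma 2.3(d), $Z\le6\mu(S)/\sqrt m$, and this is at most $\mu(S)/4$ for $m\ge576$. Using $y^2\le9e^{y/4}$ for $y\ge0$, we obtain
$$e^Z\le1+Z+\tfrac12Z^2e^Z\le1+Z+\frac{162}{m}\,e^{\mu(S)/2}.$$
Lemma 3.5(a) now gives $\mathbb E[e^Z]\le\exp(\mathbb E[Z]+1200/m)$. The left-hand side of the lemma therefore equals
$$\exp\Big(-\frac1m\sum_{j\in Q}v_{j,k}\Big)\,\mathbb E[e^Z]\le\exp\Big(\frac{1200}m-\frac1m\sum_{j\in Q}\pi_jv_{j,k}\Big),$$
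and (1) completes the proof. ∎

It remains to combine the machines, whose decisions need not be independent.

*Proof of Lemma 3.4.* Fix the random bits of the policy. Let $W_s$ be the set of jobs not started before time $s$. Condition on the history before time $s$, including the processing times of all jobs started so far. This fixes the partition $Q_1,\dots,Q_m$ of $W_s$ by named machines.

Fix $k\ge2$. For $S\subseteq Q_i$, let $f_i(S)=\exp\big(-\frac1m\sum_{j\in Q_i\setminus S}v_{j,k}\big)$. Define $U_i(S,x)=f_i(S)$ if $x\ge1$ or $S=Q_i$, and otherwise
$$U_i(S,x)=\max\Big\{f_i(S),\ \max_{j\in Q_i\setminus S}\mathbb E\big[U_i(S\cup\{j\},x+X_j)\big]\Big\}.$$
Then $U_i(\emptyset,0)$ is the largest value of $\mathbb E[f_i(S)]$ over all probings of $Q_i$.

List the starts during $[s,s+1)$ in the order in which the policy makes them, and reveal $P_j$ when $j$ starts. The values revealed so far determine the next start, if there is one. Let $S_i$ be the set of jobs started so far on machine $i$ in this interval.

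A new start on machine $i$ requires $X(S_i)<1$, and it changes only the $i$-th factor of $\prod_iU_i(S_i,X(S_i))$. So this product is a supermartingale. It also dominates $\prod_if_i(S_i)$. Applying Lemma 3.7 to each initial factor gives
$$\mathbb E\Big[\exp\Big(-\frac1m\sum_{j\in W_{s+1}}v_{j,k}\Big)\ \Big|\ \text{history}\Big]\le\exp\Big(c-\frac1m\sum_{j\in W_s}v_{j,k+33}\Big).$$
Apply this for $s=t-1,\dots,0$, beginning with $k=2$. Since $W_0=\mathcal J$,
$$\mathbb P(W_t=\emptyset)\le\mathbb E\Big[\exp\Big(-\frac1m\sum_{j\in W_t}v_{j,2}\Big)\Big]\le\exp(ct-V_{2+33t}).\qquad∎$$

## 4 Mean-Based Policies

In this section we prove Theorem 1.3. We write $\ell=\ln m$.

### 4.1 Lower bound

We use the averaging argument of Yao [15]. We construct job types with equal means that are easy to schedule when the types are known, but whose mixture has a large $K^*$.

Let $H$ be the integer for which $L=4^H$ satisfies $L\le\ell<4L$. For $h=0,\dots,H$, put $s_h=2^{h-H}$, so that $Ls_h^2=4^h$. A job of *type $h$* has processing time $s_h$ with probability $1/(ms_h)$, and $0$ otherwise. Every type has mean $\mu=1/m$ and $v_0=1$. Its function $g(\theta)=\frac{\mu}{s_h}\int_0^{s_h}e^{\theta x}dx$ satisfies
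$$\mu e^{\theta s_h/2}\le g(\theta)\le\mu e^{\theta s_h}.\tag{2}$$

Let $\lambda_0,\dots,\lambda_H$ be probabilities proportional to $e^{-4^h}$. Then $e^{-4^h}\le\lambda_h\le e^{1-4^h}$. We consider two instances, each with $m^2$ jobs.

- In the random instance $I$, each job independently receives type $h$ with probability $\lambda_h$.
- In the fixed instance $\bar I$, each job has the mixture distribution with weights $\lambda_h$.

Every outcome of $I$ has $1\le\mathrm{OPT}\le2$, by the average load bound and list scheduling.

**Lemma 4.1.** *We have $\mathbb E_I[\mathrm{OPT}_\delta(I)]=O(1)$.*

**Lemma 4.2.** *The instance $\bar I$ has $K^*=\Omega(\log\log\log m)$.*

*Proof of Theorem 1.3(b).* A mean-based policy $\Pi$ receives the same input on $\bar I$ and on every outcome of $I$. Averaged over $I$, the processing times have the same joint law as in $\bar I$. Hence $\mathbb E_I[\Pi(I)]=\Pi(\bar I)$. By Theorem 3.2 and Lemma 4.2, this is $\Omega(\log\log\log m)$. By Lemma 4.1, some outcome of $I$ has the claimed ratio. ∎

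*Proof of Lemma 4.1.* Consider a job of type $h$. Lemma 2.3(b) with $\theta=L$, together with (2), gives
$$v_8\le3\mu e^{Ls_h}+e^{-4L}\le4\mu e^{Ls_h}.$$
Four further steps with the integer parameter $\theta=Ls_h/2$ give
$$v_{12}\le3\mu e^{Ls_h^2/2}+e^{-Ls_h}v_8\le7\mu e^{4^h/2}.$$
Thus $\mathbb E_I[V_{12}]\le7\sum_h\lambda_he^{4^h/2}=O(1)$. Now apply Theorem 2.2 with $K=12$. ∎

*Proof of Lemma 4.2.* We claim that a job of $\bar I$ satisfies
$$\beta(\theta)\ge\frac\mu2\exp\Big(\frac{\theta^2}{32L}\Big)\qquad\text{for }0<\theta\le\ell.\tag{3}$$
For $\theta<4\sqrt L$, this follows from $\beta(\theta)\ge\mu$. Otherwise $2^{-H}\le\theta/(4L)<1$, so some $h$ satisfies $\theta/(8L)<s_h\le\theta/(4L)$. By Lemma 2.3(a) and (2),
$$2\beta(\theta)\ge g(\theta)\ge\lambda_h\mu e^{\theta s_h/2}\ge\mu\exp\big(s_h(\theta/2-Ls_h)\big)\ge\mu\exp\Big(\frac{\theta^2}{32L}\Big).$$

Let $y_0=L$ and $y_{k+1}=y_k^2/(32L)$, so that $y_k=32L\cdot32^{-2^k}$ and $y_{k+1}\le y_k/2$. We have $v_k\ge\frac\mu2e^{y_k}$ for all $k$. For $k=0$ this holds because $v_0=1$. The induction step is Lemma 2.3(c) with $\theta=y_k$, combined with (3).

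Take $k=\lfloor\log_2(H/5)\rfloor$. Then $32^{2^k}\le\sqrt L$, so $y_k\ge\sqrt L$ and $V_k=mv_k\ge\frac12e^{\sqrt L}>k$. Hence $K^*>k$. Finally, $H=\Theta(\log\log m)$. ∎

### 4.2 Upper bound

A mean-based policy cannot compute effective sizes. Ours separates jobs whose means are very different and forms bundles at random.

Let $u_j=\min\{1,mp_j\}$ and $M=m+p(\mathcal J)$. A job set $W$ is *light* if $u(W)\le M$.

For $\Lambda\in\{1,2,4,\dots\}$, *class $\Lambda$* consists of the jobs with $\Lambda\le\ln(u_j/p_j)<2\Lambda$. Jobs with $u_j<ep_j$ have no class. Every nonempty class has $\Lambda\le\ell$, so there are at most $\ell$ of them. Since $\mu_j\le p_j$, we have $u_j/p_j\le v_{j,0}/\mu_j$. Hence every job of class $\Lambda$ satisfies
$$\mu_je^\Lambda\le v_{j,0}.\tag{4}$$

In a *random phase*, each nonempty class has $B=\lceil m/\ell\rceil$ bundles. Each waiting job of the class joins one of them, independently and uniformly at random. The effort of such a phase is at most $3$.

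We also use a procedure $\mathrm{THIN}(x)$ for $x\ge2$, a variant of the squaring argument in [13]. Let $\varepsilon_i=\exp(-(3/2)^i)$. In phase $i=0,1,\dots$, it puts all waiting jobs into bundles one by one, and closes a bundle as soon as its total mean exceeds $\varepsilon_i$. It stops after the first phase with $\varepsilon_i\le e^{-x}$.

**Lemma 4.3.** *From any waiting set, $\mathrm{THIN}(x)$ has expected effort $O(\log x+M/m)$. It leaves each job waiting with probability at most $e^{-x}$.*

*Proof.* By Markov's inequality, phase $i$ leaves a waiting job unstarted with probability at most $\varepsilon_i$. This proves the second claim. It also shows that a job reaches phase $i$ with probability at most $\prod_{h<i}\varepsilon_h=e^2\varepsilon_i^2$. So phase $i$ has at most $1+e^2\varepsilon_i\,p(\mathcal J)$ bundles in expectation. There are $O(\log x)$ phases, and $\sum_i\varepsilon_i=O(1)$. ∎

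**Definition 4.4** (Policy $\mathrm{MEAN}$). Start at time $0$ from an arbitrary assignment.

1. Run $\mathrm{THIN}(4\ln\ell)$.
2. Run random phases until the waiting set is light, but at most $\lceil\ln\ell\rceil$ of them.
3. If the waiting set is not light, run $\mathrm{THIN}(\ell)$.
4. Run $\mathrm{CLEAN}(p)$.

The policy does not know $K^*$. For the analysis, let
$$t=\big\lceil(K^*+1)\ln\log_2(4\ell)\big\rceil=\Theta(K^*\log\log\log m).$$

**Lemma 4.5.** *Suppose that $8t\le\ln\ell$. After Step 1 and $8t$ random phases, the waiting set is light with probability $1-O(1/\ell)$.*

*Proof of Theorem 1.3(a).* We show that each step has expected effort $O(t+M/m)$. For Step 1 this follows from Lemma 4.3.

From any waiting set, Steps 2 and 3 have expected effort $O(\ln\ell+M/m)$. This suffices if $8t>\ln\ell$. Otherwise, Lemma 4.5 bounds their expected effort by $24t+O(1/\ell)\cdot O(\ln\ell+M/m)$.

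Before Step 4, the waiting set $W$ is either light or has just passed through $\mathrm{THIN}(\ell)$. Hence $\mathbb E[u(W)]\le M+u(\mathcal J)/m\le2M$. By Lemma 2.5, Step 4 has expected effort $O(M/m)$.

Since $M/m\le1+\mathrm{OPT}$, Lemma 2.4 gives
$$\mathrm{MEAN}=O(\mathrm{OPT}+K^*\log\log\log m).$$
By Theorem 3.2, $K^*=O(\mathrm{OPT}_\delta+1)$. ∎

For Lemma 4.5, we convert a small iterated effective size into a bound on exponential moments. The following lemma is proved in Appendix C.

**Lemma 4.6.** *Consider a job with $\mu e^\Lambda\le v_0$. For all $k\ge1$ and $0<\eta\le\Lambda$,*
$$g(\eta)\le2v_k\exp\big(2\eta\,(\eta/\Lambda)^{1/k}\big).$$

*Proof of Lemma 4.5.* Write $K=K^*$ and fix a class $\Lambda$. Let
$$z_0=\frac1{4\Lambda},\qquad z_{i+1}=z_i^{K/(K+1)},\qquad\eta_i=\Lambda z_i .$$
Then $\eta_{i+1}(\eta_{i+1}/\Lambda)^{1/K}=\eta_i$. By (4), Lemma 4.6 and $V_K\le K$,
$$\sum_{j\text{ in class }\Lambda}g_j(\eta_{i+1})\le2Km\,e^{2\eta_i}.\tag{5}$$

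Let $W_i$ be the set of waiting jobs of the class after $8i$ random phases. Let $G_i$ be the event that $\sum_{j\in W_h}g_j(\eta_{h+1})\le B/2$ for all $h<i$. We claim that every job $j$ of the class satisfies
$$\mathbb P(G_i,\ j\in W_i)\le e\,\ell^{-4}e^{-4\eta_i}.\tag{6}$$

After Step 1, each job is waiting with probability at most $\ell^{-4}$. Since $4\eta_0=1$, this proves (6) for $i=0$.

For index $i+1$, put $\eta=\eta_{i+1}$. The event $G_{i+1}$ is determined after $8i$ random phases. Suppose that it holds. A phase leaves $j$ waiting only if the other jobs in its bundle have total size at least $1$. In each of the next eight phases, this has conditional probability at most
$$e^{-\eta}\prod_{j'\in W_i}\Big(1+\frac{\eta\,g_{j'}(\eta)}B\Big)\le e^{-\eta/2}.$$
Hence $\mathbb P(G_{i+1},\,j\in W_{i+1})\le\ell^{-4}e^{-4\eta}$, which proves (6).

Markov's inequality, (5) and (6) give
$$\mathbb P(G_i\setminus G_{i+1})\le\frac2B\cdot2Km\,e^{2\eta_i}\cdot e\,\ell^{-4}e^{-4\eta_i}\le4eK\ell^{-3}.$$
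Let $G$ be the event that $G_t$ holds for every class. It fails with probability at most $4eKt\ell^{-2}$. This is $O(1/\ell)$, because $K\le t\le\ln\ell$.

By the choice of $t$,
$$\ln(1/z_t)\le e^{-t/(K+1)}\ln(4\ell)\le\ln2 ,$$
so $4\eta_t\ge2\Lambda$. Jobs of class $\Lambda$ have $u_j\le e^{2\Lambda}p_j$, and jobs without a class have $u_j\le ep_j$. By (6) and the guarantee of Step 1, the final waiting set $W$ therefore satisfies
$$\mathbb E[\mathbf 1_G\,u(W)]\le e\,\ell^{-4}p(\mathcal J).$$
By Markov's inequality, the probability that $G$ holds and $W$ is not light is at most $e\ell^{-4}$. ∎

## 5 Conclusion

For independent jobs on identical machines, the best $\delta$-delay and $\delta$-shift policies can be approximated within a constant factor for every $\delta$. The number of reassignment rounds that an instance needs is determined by quantities computed for each job separately. These quantities depend on more than the means, and some such dependence is necessary: for $\delta=\Theta(\mathrm{OPT})$, knowing only the means costs a factor $\Theta(\log\log\log m)$.

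We have not optimized the constants, and the constant in Theorem 3.2 is large. We do not know whether a deterministic mean-based policy can achieve the bound of Theorem 1.3(a). It would also be interesting to allow delays that depend on the job, where there is no common round length.

## A Omitted proofs of Section 2

*Proof of Lemma 2.3.* (a) Jensen's inequality shows that $\beta$ is non-decreasing and at least $\mu$. Hölder's inequality shows that $g$ is log-convex. The bound $g(\theta)\le\mu e^\theta$ follows from $X\le1$.

Let $y=\theta g(\theta)$, so that $\theta\beta(\theta)=\ln(1+y)\le y$. Convexity of the exponential gives $y\le\mu(e^\theta-1)$. If $\mu e^\theta\le1$, then $y\le1$, and so $\ln(1+y)\ge y/2$.

(b) Iterate $T(v)\le\beta(\theta)+e^{-\theta/2}v$, and use $\sum_{i\ge0}e^{-i/2}<3$.

(c) In the definition of $T(v)$, a parameter $\theta'\ge\theta$ gives at least $\beta(\theta)$. A parameter $\theta'<\theta$ gives at least $e^{-\theta/2}v$, and so does the option $v$.

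(d) We have $v_0\ge\mu$ and $T(v)\ge\min\{v,\mu\}$, so $v_k\ge\mu$. With $\theta=\lfloor\frac12\ln m\rfloor$, parts (a) and (b) give
$$v_2\le3\mu e^\theta+e^{-\theta}m\mu\le(3+e)\sqrt m\,\mu .$$
The sequence $v_k$ is non-increasing, so the bound holds for all $k\ge2$. ∎

## B Omitted proofs of Section 3

*Proof of Lemma 3.3.* We use the stopping argument behind the inequality of Hoffmann-Jørgensen [7]. By averaging over random bits, we may assume that $\Pi$ is deterministic. We may also assume that $4\Pi<1$.

Let $\sigma$ be the assignment named at time $0$. For a job set $A$, let $C(A)$ be the largest machine load produced by the jobs of $A$ under $\sigma$. The function $C$ is monotone and subadditive.

With probability at least $3/4$, the policy finishes by time $4\Pi<1$. In that case every job runs on its machine in $\sigma$. Hence $\mathbb P(C(\mathcal J)>4\Pi)\le1/4$.

Scan the jobs in a fixed order and divide them into consecutive blocks. Close a block $A$ as soon as $C(A)>4\Pi$. When a block begins, the unscanned jobs are independent of the past. By monotonicity, the block is therefore closed with conditional probability at most $1/4$. So an $r$-th block exists with probability at most $4^{1-r}$.

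The value $C(A)$ of a block is at most $4\Pi$ plus the largest processing time among the jobs unscanned at its beginning. Its conditional expectation is thus at most $4\Pi+\mathbb E[\max_jP_j]\le5\Pi$. By subadditivity,
$$\mathrm{OPT}_\infty\le\mathbb E[C(\mathcal J)]\le5\Pi\sum_{r\ge1}4^{1-r}\le7\,\Pi.\qquad∎$$

## C Omitted proofs of Section 4

*Proof of Lemma 4.6.* Let $\rho=(\eta/\Lambda)^{1/k}$. If $\rho\ge1/2$, then $g(\eta)\le\mu e^\eta\le v_ke^{2\rho\eta}$ by Lemma 2.3(a) and (d).

Suppose that $\rho<1/2$. Let $\theta_i=\Lambda\rho^i$, so that $\theta_k=\eta$, and put
$$w=\min_{0\le i\le k}\beta(\theta_i)\,e^{-\theta_{i+1}}.$$
We show by induction that $v_i\ge we^{\theta_{i+1}}$ for $0\le i\le k$. For $i=0$ we have $v_0\ge\mu e^\Lambda\ge\beta(\theta_0)\ge we^{\theta_1}$. For $i\ge1$, Lemma 2.3(c) gives
$$v_i\ge\min\{\beta(\theta_i),\ e^{-\theta_i/2}v_{i-1}\}\ge\min\{we^{\theta_{i+1}},\ we^{\theta_i/2}\}=we^{\theta_{i+1}}.$$

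In particular, $w\le v_k$. So some $\theta\in[\eta,\Lambda]$ satisfies $\beta(\theta)\le v_ke^{\rho\theta}$. Since $\mu e^\theta\le v_0\le1$, Lemma 2.3(a) yields $g(\theta)\le2v_ke^{\rho\theta}$. We also have $g(0)=\mu\le2v_k$. Log-convexity of $g$ on $[0,\theta]$ now gives $g(\eta)\le2v_ke^{\rho\eta}$, which implies the claim. ∎
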